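\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\rob}{\mathcal{T}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Completeness Is Not Enough: The Number of Successors Needed in Robust Offline Reinforcement Learning}
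\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In offline reinforcement learning, Bellman completeness and concentrability give a sample complexity that does not depend on the number of states. The corresponding guarantees for total-variation robust Markov decision processes assume in addition a small class that contains the optimal dual variable of the robust backup. We show that this assumption cannot be dropped, and we determine how much repetition in the data can replace it. Suppose that each of $N$ logged state--action pairs comes with $n$ independent successors, and that the goal is an $\varepsilon$-optimal robust policy. If $n\le c\,\varepsilon^{-1/2}$, and in particular for ordinary data with $n=1$, then $N$ must grow polynomially with the number of states, even with horizon two and two candidate functions. Once $n$ exceeds $\varepsilon^{-1/2}$ by a logarithmic factor, the dependence on the states disappears, and the minimax $N$ is $\exp\widetilde\Theta((n\varepsilon^2)^{-1/3})$. Polynomial sample complexity therefore begins at $n=\widetilde\Theta(\varepsilon^{-2})$. The algorithm has two ingredients: one batch per pair, shared by all candidate functions, and a one-sided Chebyshev test that certifies an upper bound on the robust backup without estimating it.
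\end{abstract}

\section{Introduction}\label{sec:intro}
Offline reinforcement learning (RL) seeks a good policy from a fixed data set. In a large state space, the learner relies on a class $\cF$ of candidate action-value functions. Two conditions make this work. \emph{Completeness} asks that the class be closed under Bellman backups, and \emph{concentrability} asks that the data cover the states that policies can reach. Under these conditions, fitted Q-iteration needs a number of samples that scales with $\log|\cF|$ and not with the number of states~\cite{munos,chenjiang}.

Robust Markov decision processes (MDPs)~\cite{iyengar,nilim} guard against a mismatch between the environment that produced the data and the one in which the policy will run. With total-variation (TV) uncertainty of radius $\rho$, the expectation of a value vector $u$ under a transition row $p$ is replaced by the \emph{robust backup}
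\[
 \rob_\rho(p,u)\coloneqq\min_{q:\,\TV(q,p)\le\rho}qu .
\]
Panaganti et al.~\cite{rfqi} extended fitted Q-iteration to this model. Their method writes the backup as an optimization over a scalar dual variable and learns this variable as a function of the state--action pair. It therefore needs a second class $\mathcal G$ and a further condition, \emph{dual realizability}, which says that $\mathcal G$ contains nearly optimal dual functions. Later methods use the same device~\cite{rpq,ghosh}. The condition has no counterpart in the nominal theory, and we know of no result that removes it or shows that it is needed. This paper asks whether completeness and concentrability alone suffice for robust RL and, if they do not, what else the data must provide.

A small example shows the obstacle. Let $\rho=1/2$, and let the successors have values $0$, $1/2$, and $1$. The rows $(0,1,0)$ and $(1/4,0,3/4)$ both have robust backup $1/4$, while their average has robust backup $3/16$. In one MDP, give each state one of the first two rows at random. In another, give every state the average. Both MDPs have constant action values, so a class of two functions describes them. Yet one successor from a fresh state has the same law in both.

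Wang~\cite{wang} recently met the same nonlinearity in robust Markov games and overcame it by drawing a \emph{batch} of successors from a single row. The backup of the empirical distribution of $n$ successors has mean error $O(n^{-1/2})$ whatever the number of states, and one batch can serve all players. We bring this idea to function approximation, with candidate functions in the role of the players. Each logged pair now comes with $n$ independent successors, as happens when the logger can restore a state or repeat an experiment. Ordinary offline data are the case $n=1$.

\textbf{Main result.}
We determine the sample complexity as a function of $n$, up to logarithmic factors in the exponent (Corollary~\ref{cor:main}). Let $N$ be the number of logged pairs per stage, and fix the horizon, the radius, and the concentrability coefficient. There are three regimes.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
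\item If $n\le c\,\varepsilon^{-1/2}$, no bound free of the number $S$ of states exists. For $n=1$, every learner needs $S^{1-O(\sqrt\varepsilon)}$ samples on some instance with two candidate functions. Dual realizability therefore cannot be dropped.
\item If $n$ is at least $\varepsilon^{-1/2}\log(1/\varepsilon)$ times a constant, completeness and concentrability suffice. Until $n$ reaches $\varepsilon^{-2}$, the optimal $N$ is $\exp\widetilde\Theta((n\varepsilon^2)^{-1/3})$.
\item If $n$ is at least $\varepsilon^{-2}$ times a constant, then $N=O(\varepsilon^{-2}\log|\cF|)$ suffices. By (i) and (ii), batches that are shorter by more than a polylogarithmic factor admit no polynomial bound.
\end{enumerate}
Table~\ref{tab:comparison} compares these bounds with earlier ones. The first threshold is smaller than one might expect: every estimator of the backup with uniform bias $\varepsilon$ needs $n=\Omega(1/\varepsilon)$ (Remark~\ref{rem:unbiased}).

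\begin{table}[t]
\centering
\caption{Logged pairs needed under completeness and concentrability, with the horizon, radius, and coverage fixed. The lower bounds hold for $|\cF|=2$.}
\label{tab:comparison}
\smallskip
{\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Successors $n$ & Extra condition & Number of pairs $N$\\
\midrule
\cite{munos,chenjiang} & $1$ & $\rho=0$ & $O(\varepsilon^{-2}\log|\cF|)$\\
\cite{rfqi} & $1$ & dual class $\mathcal G$ & $\mathrm{poly}(1/\varepsilon,\log|\cF|,\log|\mathcal G|)$\\
This paper & $n\le c\,\varepsilon^{-1/2}$ & none & at least $S^{1-O(n\sqrt\varepsilon)}/2$\\
This paper & $\varepsilon^{-\beta}$, $\frac12<\beta<2$ & none & $\exp(\varepsilon^{-(2-\beta)/3+o(1)})$, up to a factor $\log|\cF|$\\
This paper & $n\ge\varepsilon^{-2}/c$ & none & $O(\varepsilon^{-2}\log|\cF|)$\\
\bottomrule
\end{tabular}}
\end{table}

\textbf{Overview of the approach.}
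The algorithm fits one function per stage, from the last stage to the first. With long batches, it regresses on the plug-in backups of~\cite{wang}. With short batches those targets are too biased, and the algorithm stops estimating the backup. The backup is a maximum of scalar means, so a candidate lies above it exactly when all these means lie below the candidate. A Chebyshev polynomial detects a violation of size $\varepsilon$ with degree about $\varepsilon^{-1/2}$, and a batch gives an unbiased estimate of this polynomial. The algorithm discards the candidates that fail the test and returns the smallest one that remains. Completeness guarantees that the true backup passes.

The lower bound uses a family of rows indexed by an integer $j$. The entries of the row are quadratic in $j$, while its robust backup depends only on the parity of $j$. Short batches reveal only low-degree polynomials of $j$, and these do not detect parity.

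\subsection{Related work}

\textbf{Robust RL with function approximation.}
The closest work is~\cite{rfqi}, whose fail-state condition we adopt. That paper treats discounted MDPs, and we use a finite horizon. Functional duals also appear in~\cite{rpq,ghosh}, and robust off-policy evaluation uses a similar quantile function~\cite{bennett}. Other approaches assume a class of transition models~\cite{blanchet} or change the uncertainty set~\cite{zhou}. The hardness result of Lu et al.~\cite{lu} concerns online learning when the worst-case dynamics reach states that the nominal dynamics rarely visit. Our instances have no such states.

\textbf{Repeated successors.}
In nominal RL, two successors per pair give an unbiased estimate of the squared Bellman error~\cite{baird,duan}, and resets enlarge the class of learnable problems~\cite{mhammedi}. For robust MDPs, batches are used for planning in~\cite{shazman} and for tabular games in~\cite{wang}. From~\cite{wang} we take the shared batch, the tail formula for the backup, and the plug-in error bound. That paper also observes that a single successor gives no unbiased estimate. Such an observation does not yet give a lower bound under completeness, because the backups of all hidden rows must then agree with a member of a small class.

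\textbf{Lower bounds for offline RL.}
Foster et al.~\cite{foster} showed that realizability and concentrability are insufficient in nominal MDPs, by hiding random structure in a large state space. We use that strategy under the stronger assumption of completeness. The example above is a failure of convex level sets, the known reason why expected shortfall is not elicitable~\cite{gneiting}. Elicitation from several observations was introduced in~\cite{casalaina}.

\textbf{Polynomial methods.}
Moment matching and unbiased estimation of polynomials, preceded by a pilot estimate, are standard for nonsmooth functionals~\cite{lepski,cailow}. Chebyshev polynomials were used to represent intersections of halfspaces with a margin in~\cite{klivans}, and the degree bound for parity goes back to~\cite{minsky}. Selecting the smallest function that dominates a backup is the principle of approximate linear programming~\cite{defarias}. What is new here is the family of rows, the resulting regression procedure, and the matching exponent $1/3$.

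\section{Problem formulation}\label{sec:model}

\textbf{Notation.}
We write $[k]\coloneqq\{1,\dots,k\}$, $x_+\coloneqq\max\{x,0\}$, $pu\coloneqq\sum_sp(s)u(s)$, and $\TV(p,q)\coloneqq\frac12\|p-q\|_1$. Logarithms are natural. The symbol $\widetilde\Theta$ hides powers of $\log(1/\varepsilon)$.

\subsection{Robust MDPs}
An instance has finite state and action spaces $\cS$ and $\cA$, a horizon $H$, and an initial distribution $\nu$. It has nominal rows $P_h(\cdot\mid s,a)$, deterministic rewards $r_h(s,a)\ge0$, and a known radius $\rho\in(0,1)$. A \emph{fail state} $s_{\mathrm f}$ is absorbing and has reward zero. For $f:\cS\times\cA\to\mathbb R$, put $u_f(s)\coloneqq\max_af(s,a)$ and
\[
 (\cB_hf)(s,a)\coloneqq r_h(s,a)+\rob_\rho\bigl(P_h(\cdot\mid s,a),u_f\bigr).
\]
Robust dynamic programming~\cite{iyengar,nilim} gives the optimal values by $Q^*_h=\cB_hQ^*_{h+1}$ and $V^*_h=u_{Q^*_h}$. It gives the values of a Markov policy $\pi$ by
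\[
 V_h^\pi(s)=\E_{a\sim\pi_h(\cdot\mid s)}\bigl[r_h(s,a)+\rob_\rho(P_h(\cdot\mid s,a),V^\pi_{h+1})\bigr].
\]
All values are zero at stage $H+1$. A policy is \emph{$\varepsilon$-optimal} if $\nu(V_1^*-V_1^\pi)\le\varepsilon$.

\subsection{Data, assumptions, and the learning goal}
For each stage $h$, the learner receives $N$ \emph{records}. A record consists of a pair $z=(s,a)\sim\mu_h$, its reward, and $n$ independent successors drawn from $P_h(\cdot\mid z)$. All records are independent.

The learner also knows finite classes $\cF_1,\dots,\cF_H$ of functions $\cS\times\cA\to[0,1]$ that vanish at the fail state. We set $\cF_{H+1}\coloneqq\{0\}$ and $|\cF|\coloneqq\max_h|\cF_h|$.

\begin{assumption}[Completeness]\label{ass:complete}
$\cB_hf\in\cF_h$ for all $h\in[H]$ and $f\in\cF_{h+1}$.
\end{assumption}

\begin{assumption}[Concentrability]\label{ass:cover}
For every policy and every stage $h$, the law of $(s_h,a_h)$ under the nominal rows is at most $C\mu_h$ pointwise. The constant $C$ is known.
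\end{assumption}

Completeness implies $Q^*_h\in\cF_h$, so all values lie in $[0,1]$. The goal is to return an $\varepsilon$-optimal policy with probability at least $1-\delta$, where $\varepsilon,\delta\in(0,1)$.

\section{Algorithm and main result}\label{sec:alg}

The algorithm uses the local accuracy $\xi$ and the constants
\begin{equation}\label{eq:accuracy}
 \xi\coloneqq\frac{\varepsilon}{14CH},\qquad M\coloneqq\frac{14}{\xi^2},\qquad \Lambda\coloneqq\log(2M).
\end{equation}

\subsection{The local procedure}\label{sec:local}
Fix a stage and a continuation vector $u$. The task is to find a member of $\cF_h$ that is close to $r_h+\rob_\rho(P_h,u)$. For short batches we need a statistic $\Psi$ of $n$ real numbers that is small in expectation when their mean is nonpositive and large when their mean is at least $\xi$.

\textbf{The test statistic.}
Suppose that $n\ge7\Lambda\xi^{-1/2}$, and set
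\begin{equation}\label{eq:parameters}
 d\coloneqq\left\lceil\max\Bigl\{\Lambda,\Bigl(\frac{36\Lambda^4}{n\xi^2}\Bigr)^{1/3}\Bigr\}\right\rceil,\quad
 g\coloneqq\Bigl\lfloor\frac n{2d}\Bigr\rfloor,\quad
 R\coloneqq\frac3{\sqrt g},\quad
 B\coloneqq2\cdot80^d .
\end{equation}
Given $X_1,\dots,X_n$, let $\bar X_0$ be the mean of the first $dg$ entries. Let $\bar X_1,\dots,\bar X_d$ be the means of the next $d$ blocks of $g$ entries. With the Chebyshev roots $\zeta_l\coloneqq\cos\frac{(2l-1)\pi}{2d}$, define
\begin{equation}\label{eq:test}
 \widehat q\coloneqq2^{d-1}\prod_{l=1}^d\Bigl(1+\frac{2\bar X_l}R-\zeta_l\Bigr),
 \qquad
 \Psi_0\coloneqq
 \begin{cases}
  M&\text{if }\bar X_0>R/2,\\
  \widehat q&\text{if }|\bar X_0|\le R/2,\\
  0&\text{if }\bar X_0<-R/2.
 \end{cases}
\end{equation}
The statistic $\Psi$ is $\Psi_0$ clipped to $[-B,B]$.

\textbf{Scoring a candidate.}
Let $\Gamma\coloneqq\{0,\xi,2\xi,\dots\}\cap[0,1]$. For a record $(z,r,s'_1,\dots,s'_n)$, a candidate $f$, and a level $\alpha\in\Gamma$, put
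\begin{equation}\label{eq:score}
 X_j^{f,\alpha}\coloneqq r+\min\{u(s_j'),\alpha\}-\rho\alpha-f(z),
 \qquad
 W_f\coloneqq\frac1{|\Gamma|}\sum_{\alpha\in\Gamma}\Psi\bigl(X_1^{f,\alpha},\dots,X_n^{f,\alpha}\bigr).
\end{equation}
The same $n$ successors are used for every $f$ and every $\alpha$. In Algorithm~\ref{alg:local}, $\widehat\E$ is the average over the $N$ records of the stage.

\begin{algorithm}[!htb]
\caption{Shared-batch regression at one stage}\label{alg:local}
\begin{algorithmic}[1]
\Require the records of stage $h$, the class $\cF_h$, and a continuation vector $u$
\If{$n\ge\xi^{-2}$}
 \State for each record, $Y\gets r+\rob_\rho(\widehat p,u)$, where $\widehat p$ is the empirical law of its successors
 \State \Return a minimizer of $\widehat\E|f(z)-Y|$ over $f\in\cF_h$
\Else
 \State $\cF'\gets\{f\in\cF_h:\widehat\E\,W_f\le4\}$
 \State \Return a minimizer of $\widehat\E f(z)$ over $f\in\cF'$, or any $f\in\cF_h$ if $\cF'$ is empty
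\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{The backward recursion}\label{sec:backward}
Start from $f_{H+1}=0$. For $h=H,\dots,1$, let $f_h$ be the output of Algorithm~\ref{alg:local} with $u=u_{f_{h+1}}$. Return a policy that is greedy with respect to $f_1,\dots,f_H$. No dual function is fitted at any stage.

\subsection{Main result}

\begin{theorem}[Learning without a dual class]\label{thm:upper}
Under Assumptions~\ref{ass:complete} and~\ref{ass:cover}, the returned policy is $\varepsilon$-optimal with probability at least $1-\delta$ in each of the following cases, where $L\coloneqq\log(4H|\cF|/\delta)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Long batches.)} $n\ge\xi^{-2}$ and $N\ge\xi^{-2}L$.
\item \textup{(Short batches.)} $7\Lambda\xi^{-1/2}\le n<\xi^{-2}$ and $N\ge8e^{9d}L$. Here
\[
 e^{9d}=O\Bigl(\xi^{-18}\exp\bigl\{30\,\Lambda^{4/3}(n\xi^2)^{-1/3}\bigr\}\Bigr).
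\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\kappa\coloneqq\min\{\rho,1-\rho\}$ and $S\ge1$. Consider the instances with $H=2$, two actions, $S$ initial states, $|\cF|=2$, and $C=8$ that satisfy both assumptions. Suppose that a learner returns an $\varepsilon$-optimal policy with probability at least $2/3$ on each of them. It may know $\nu$, the rewards, and the data distributions.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $t\ge1$ is an integer with $2560\,n^2t^2\varepsilon\le\kappa$, then $N>\frac12S^{t/(t+1)}$.
\item If $D\ge4$ is an even integer with $160\,\varepsilon D^2\le\kappa$ and $40000\,n\varepsilon^2D^3\le\kappa$, then $N>\frac18\min\{\sqrt S,e^{D/3}\}$.
\end{enumerate}
\end{theorem}

The hard instances have only $O(\varepsilon^{-1/2})$ states besides the initial ones. To combine the theorems, fix $\rho$, $H\ge2$, $C\ge8$, and a bound $F\ge2$ on $|\cF|$. Let $N^*(n,\varepsilon)$ be the least $N\ge1$ with which some learner succeeds with probability $2/3$ on all such instances, over all finite state and action spaces.

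\begin{corollary}[The three regimes]\label{cor:main}
There is $c\in(0,1)$, depending only on $\rho,H,C,F$, such that the following holds for $\varepsilon\le c$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $n\le c\,\varepsilon^{-1/2}$, then $N^*=\infty$.
\item If $n\ge c^{-1}\varepsilon^{-1/2}\log(1/\varepsilon)$, then
\[
 \frac{c}{(n\varepsilon^2)^{1/3}}-\frac1c\ \le\ \log N^*\ \le\ \frac1c\left(\frac{\log^{4/3}(1/\varepsilon)}{(n\varepsilon^2)^{1/3}}+\log\frac1\varepsilon\right).
\]
\item If $n\ge c^{-1}\varepsilon^{-2}$, then $N^*\le c^{-1}\varepsilon^{-2}$.
\end{enumerate}
\end{corollary}

Since $N^*$ is nonincreasing in $n$, a polynomial bound in $1/\varepsilon$ requires $n=\Omega(\varepsilon^{-2}/\log^3(1/\varepsilon))$. The batch length of the plug-in method is thus optimal for polynomial learning, up to this logarithmic factor.

\begin{remark}[Origin of the exponent]
A block mean in~\eqref{eq:test} has noise of order $\sqrt{d/n}$, so the polynomial can be scaled to a window of width $R\approx\sqrt{d/n}$ at a variance cost of $e^{O(d)}$. Detecting a mean that lies $\xi$ beyond the end of this window takes degree $d\approx\Lambda\sqrt{R/\xi}$. Together, these relations give $d^3\approx\Lambda^4/(n\xi^2)$. The requirement $d\le n/2$ then gives the threshold $n\approx\Lambda\xi^{-1/2}$.
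\end{remark}

\begin{remark}[Comparison with debiasing]\label{rem:unbiased}
If the successor value is $1$ with probability $x$ and $0$ otherwise, the backup is $(x-\rho)_+$. The expectation of any statistic of $n$ successors is a polynomial in $x$ of degree at most $n$. By Bernstein's theorem~\cite{bernstein}, such polynomials approximate $|x|$ on $[-1,1]$ with uniform error at least of order $1/n$. Every estimator therefore has bias $\Omega(\kappa/n)$ at some row. Theorem~\ref{thm:upper}(ii) works with batches much shorter than $1/\varepsilon$ because it only tests an inequality that the correct function satisfies at every pair.
\end{remark}

\begin{remark}[Online learning]
The proof of Theorem~\ref{thm:lower} gives the learner a batch for each action at every sampled initial state. An episode can be simulated from one such sample. The bounds for $n=1$ therefore also apply to the number of episodes of an online learner, and to trajectories from any fixed behavior policy.
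\end{remark}

\section{Proof overview}

\textbf{Step 1: the backup is a maximum of scalar means.}
For a vector $u$ with values in $[0,1]$ that vanishes at the fail state,
\[
 \rob_\rho(p,u)=\max_{\alpha\in[0,1]}\bigl\{p\min\{u,\alpha\}-\rho\alpha\bigr\}.
\]
Write $f^*$ for the target of the regression. Given $z$, the largest mean of the variables $X^{f,\alpha}_j$ in~\eqref{eq:score} is $f^*(z)-f(z)$, up to the grid error $\xi$. Only one-dimensional laws enter, so the number of states plays no role (Appendix~\ref{app:backup}).

\textbf{Step 2: a one-sided test suffices for regression.}
The expectation of $\Psi$ is at most $3$ when the mean of its inputs is nonpositive. It is at least $M-2$ when this mean is at least $\xi$, and it is never below $-2$ (Lemma~\ref{lem:test}). Hence $f^*$ passes the test, and every function that passes is at least $f^*-2\xi$ outside a set of mass $\xi$. A function that is almost above $f^*$ and has no larger mean is close to $f^*$ in $L_1(\mu_h)$ (Lemma~\ref{lem:regression}).

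\textbf{Step 3: errors propagate along the nominal dynamics.}
With a fail state, the backup is $1$-Lipschitz in $L_1$ of the nominal row. Nominal concentrability therefore turns the $H$ regression errors into a bound on the robust suboptimality (Appendix~\ref{app:upper}).

\textbf{Step 4: the backup can compute a parity.}
We build rows $p_0,\dots,p_D$ whose tails cross the level $\rho$ at a point that moves with $j$. This contributes a multiple of $\sum_l(j-2l)_+$ to the backup, and the sum equals $(j^2+2j+\ind{j\text{ odd}})/4$. Moving mass between two low values cancels the quadratic part and leaves only the parity. Each initial state receives an independent binomial type $j$, conditioned on a common hidden parity. The action values are then constant across initial states, so two functions suffice for completeness. The laws of a batch under the two parities differ by a finite difference of order $D$. This difference vanishes when $2n<D$ and is exponentially small when $n\varepsilon^2D^3$ is small (Appendix~\ref{app:lower}).

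\section{Conclusion}
Completeness and concentrability do not suffice for robust RL from single transitions, so some condition such as dual realizability is unavoidable. Repeated successors can take its place. About $\varepsilon^{-1/2}$ successors per pair remove the dependence on the number of states, and about $\varepsilon^{-2}$ make the sample complexity polynomial. Between these thresholds, its logarithm scales as $(n\varepsilon^2)^{-1/3}$.

\textbf{Limitations and future work.}
The bounds differ by logarithmic factors in the exponent, and we have not optimized the dependence on $H$ and $C$. The algorithm enumerates the class. Its short-batch branch uses completeness at every pair, and we do not analyze misspecification that is small only on average. The lower bound exploits the kinks of the TV backup, so smoother divergences may have different thresholds.

\appendix

\section*{Organization of the appendix}
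Appendix~\ref{app:backup} records the properties of the backup. Appendix~\ref{app:local} analyzes the test and the regression, and Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}, and Appendix~\ref{app:cor} derives Corollary~\ref{cor:main}.

\section{The robust backup}\label{app:backup}

\begin{lemma}[Representations, plug-in error, and continuity]\label{lem:backup}
Let $p$ be a distribution on $\cS$, and let $u,v:\cS\to[0,1]$ vanish at the fail state.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\displaystyle\rob_\rho(p,u)=\max_{\alpha\in[0,1]}\bigl\{p\min\{u,\alpha\}-\rho\alpha\bigr\}=\int_0^1\bigl(p\{u>\tau\}-\rho\bigr)_+\,d\tau$. The expression in braces is $1$-Lipschitz in $\alpha$.
\item If $\widehat p$ is the empirical law of $n$ independent draws from $p$, then $\E|\rob_\rho(\widehat p,u)-\rob_\rho(p,u)|\le1/(2\sqrt n)$.
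\item $\rob_\rho(p,u)-\rob_\rho(p,v)\le p(u-v)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identities in (a) are~\cite[Lemma~A.1]{wang} with $\min u=0$. There, $\alpha$ and $\tau$ range up to $\max u$. Extending the range to $1$ changes nothing, since the objective decreases and the integrand vanishes beyond $\max u$. The slope of the objective is $p\{u>\alpha\}-\rho\in[-1,1]$.

Part (b) is~\cite[Proposition~A.3]{wang}. It follows by integrating $\E|\widehat p\{u>\tau\}-p\{u>\tau\}|\le1/(2\sqrt n)$ over $\tau$.

For (c), take a maximizer $\alpha$ for $u$ and use $\min\{u,\alpha\}-\min\{v,\alpha\}\le(u-v)_+$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:local}}\label{app:local}

\subsection{The one-sided test}

\begin{lemma}[Testing the sign of a mean]\label{lem:test}
Let $n\ge7\Lambda\xi^{-1/2}$. Let $X_1,\dots,X_n$ be independent and identically distributed with mean $m$ and values in an interval of length one. Then $\Psi$ is well defined, $|\Psi|\le B$, and
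\[
 \E\Psi\ge-2\ \text{ always},\qquad
 \E\Psi\le3\ \text{ if }m\le0,\qquad
 \E\Psi\ge M-2\ \text{ if }m\ge\xi .
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Check the parameters.}
We have $\Lambda\le n/4$. Since $7^4\ge36\cdot64$, we also have $36\Lambda^4/(n\xi^2)\le(n/4)^3$. The maximum in~\eqref{eq:parameters} is at least one, so rounding it up at most doubles it, and $d\le n/2$. Thus $g\ge1$, $2dg\le n$, and $g\ge n/(4d)$. It follows that $R\le6\sqrt{d/n}$ and
\begin{equation}\label{eq:degree}
 \frac{d^2\xi}R\ge\frac{d^{3/2}\xi\sqrt n}6\ge\Lambda^2 .
\end{equation}
Moreover, $d\ge\Lambda$ gives $M\le e^d/2$.

\emph{Step 2. Compute the moments of $\widehat q$.}
The Chebyshev polynomial of degree $d$ is $\Ch_d(x)=2^{d-1}\prod_l(x-\zeta_l)$. The blocks are independent, so
\[
 \E\widehat q=q(m)\coloneqq\Ch_d(1+2m/R).
\]
We have $|q|\le1$ on $[-R,0]$, and $q$ is increasing on $[0,\infty)$ with $q(0)=1$. For $y\ge0$, the formula for $\Ch_d$ outside $[-1,1]$ gives
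\[
 \Ch_d(1+2y)\ge\tfrac12(1+2\sqrt y)^d\ge\tfrac12\exp\bigl(d\min\{1,\sqrt y\}\bigr).
\]
By~\eqref{eq:degree} and $d\ge\Lambda$, we obtain $q(\xi)\ge e^\Lambda/2=M$.

Put $w\coloneqq|m|/R$. Each block mean has variance at most $1/(4g)$, and $gR^2=9$. Each factor of the product in~\eqref{eq:test} therefore has second moment at most $(2+2w)^2+1/9\le5(1+w)^2$. Hence
\begin{equation}\label{eq:second}
 \E\widehat q^{\,2}\le\bigl(20(1+w)^2\bigr)^d .
\end{equation}

\emph{Step 3. Use the pilot mean.}
Let $\pi_+$, $\pi_0$, and $\pi_-$ be the probabilities of the three cases in~\eqref{eq:test}, in that order. The pilot mean is independent of $\widehat q$, so
\begin{equation}\label{eq:mean}
 \E\Psi_0=\pi_+M+\pi_0\,q(m).
\end{equation}
Hoeffding's inequality bounds the probability that $\bar X_0$ deviates from $m$ by at least $xR/2$ in a given direction by $\exp(-4.5\,dx^2)$. Thus $\pi_+\le e^{-4.5d}\le1/M$ when $m\le0$, and $\pi_-\le1/M$ when $m\ge0$.

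If $w\ge1$, the middle case requires a deviation of at least $wR/2$, so $\pi_0\le\exp(-4.5\,dw^2)$. In this range,
\[
 \log\bigl(20(1+w)^2\bigr)\le\log80+w^2-1\le4.5\,w^2 .
\]
By~\eqref{eq:second}, $\pi_0\E\widehat q^{\,2}\le1$, and consequently $\pi_0|q(m)|\le1$. If $w\le1$, then~\eqref{eq:second} gives $\E\widehat q^{\,2}\le80^d$. In both cases, $\E\Psi_0^2\le M^2+80^d\le B$.

\emph{Step 4. Conclude.}
For $m\le0$, we have $\pi_0|q(m)|\le1$, by Step~2 on $[-R,0]$ and by Step~3 below $-R$. Then~\eqref{eq:mean} gives $-1\le\E\Psi_0\le2$. For $m\ge0$, it gives $\E\Psi_0\ge0$. For $m\ge\xi$, it gives $\E\Psi_0\ge(1-\pi_-)M\ge M-1$. Finally, clipping changes the expectation by at most $\E[|\Psi_0|\ind{|\Psi_0|>B}]\le\E\Psi_0^2/B\le1$.
\end{proof}

\subsection{The regression guarantee}

\begin{lemma}[Error at one stage]\label{lem:regression}
Fix $h$ and $f'\in\cF_{h+1}$, and let $f^*\coloneqq\cB_hf'$. In either case of Theorem~\ref{thm:upper}, with probability at least $1-\delta/H$, the output $\widehat f$ of Algorithm~\ref{alg:local} with $u=u_{f'}$ satisfies
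\[
 \E_{z\sim\mu_h}|\widehat f(z)-f^*(z)|\le7\xi .
\]
\end{lemma}

\begin{proof}
Completeness gives $f^*\in\cF_h$. Expectations below are over a fresh record, with $\widehat f$ held fixed.

\emph{Long batches.}
Lemma~\ref{lem:backup}(b) gives $\E|Y-f^*(z)|\le\xi/2$. Since $r\le f^*\le1$, the losses $|f(z)-Y|$ lie in $[0,2]$. By Hoeffding's inequality, all their empirical means are within $2\xi$ of their expectations, except with probability $2|\cF|e^{-2N\xi^2}\le\delta/H$. On that event,
\[
 \E|\widehat f-f^*|\le\E|\widehat f-Y|+\xi/2\le\E|f^*-Y|+4\xi+\xi/2\le5\xi .
\]

\emph{Short batches.}
Given $z$, the variables $X^{f,\alpha}_j$ are independent and identically distributed, with values in an interval of length at most one. Let $m_\alpha$ be their mean. Every point of $[0,1]$ is within $\xi$ of $\Gamma$, so Lemma~\ref{lem:backup}(a) gives
\[
 f^*(z)-f(z)-\xi\le\max_{\alpha\in\Gamma}m_\alpha\le f^*(z)-f(z).
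\]
For $f=f^*$, all the means are nonpositive, and Lemma~\ref{lem:test} gives $\E W_{f^*}\le3$. For any $f$, at a pair with $f^*(z)-f(z)\ge2\xi$, at least one level has $m_\alpha\ge\xi$. Since $|\Gamma|\le2/\xi$, the same lemma gives
\begin{equation}\label{eq:violation}
 \E W_f\ge-2+\frac M{|\Gamma|}\,\mu_h\{f^*-f\ge2\xi\}\ge-2+\frac7\xi\,\mu_h\{f^*-f\ge2\xi\}.
\end{equation}

We have $|W_f|\le B$, $B\ge1/\xi$, and $N\ge8e^{9d}L\ge2B^2L$. By Hoeffding's inequality, except with probability $4|\cF|e^{-L}=\delta/H$, every $f\in\cF_h$ satisfies
\[
 |\widehat\E W_f-\E W_f|\le1\qquad\text{and}\qquad|\widehat\E f-\E f|\le\xi/2 .
\]
On this event $f^*\in\cF'$, so $\cF'$ is nonempty and $\E(\widehat f-f^*)\le\xi$. Also $\E W_{\widehat f}\le5$, and~\eqref{eq:violation} gives $\mu_h\{f^*-\widehat f\ge2\xi\}\le\xi$. Both functions take values in $[0,1]$, so $\E(f^*-\widehat f)_+\le3\xi$. Therefore
\[
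 \E|\widehat f-f^*|=\E(\widehat f-f^*)+2\,\E(f^*-\widehat f)_+\le7\xi .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
\emph{Step 1. Obtain one event for all stages.}
The function $f_{h+1}$ depends only on the records of later stages. We may therefore apply Lemma~\ref{lem:regression} at stage $h$ conditionally on those records. With probability at least $1-\delta$, the errors $e_h\coloneqq|f_h-\cB_hf_{h+1}|$ satisfy $\E_{\mu_h}e_h\le7\xi$ for all $h$.

\emph{Step 2. Propagate the errors.}
Write $U_h\coloneqq u_{f_h}$. Let $\pi$ be the greedy policy, and let $\pi^*$ be a deterministic optimal policy. The vectors $U_h$, $V_h^*$, and $V_h^\pi$ take values in $[0,1]$ and vanish at the fail state. With $a=\pi_h^*(s)$, Lemma~\ref{lem:backup}(c) gives
\[
 (V_h^*-U_h)_+(s)\le(Q_h^*-f_h)_+(s,a)\le e_h(s,a)+P_h(\cdot\mid s,a)(V_{h+1}^*-U_{h+1})_+ .
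\]
With $a=\pi_h(s)$, we have $U_h(s)=f_h(s,a)$, and the same lemma gives
\[
 (U_h-V_h^\pi)_+(s)\le e_h(s,a)+P_h(\cdot\mid s,a)(U_{h+1}-V^\pi_{h+1})_+ .
\]
Unroll the two inequalities along the nominal trajectories of $\pi^*$ and $\pi$, respectively. Assumption~\ref{ass:cover} then yields
\[
 \nu(V_1^*-V_1^\pi)\le2C\sum_{h=1}^H\E_{\mu_h}e_h\le14CH\xi=\varepsilon .
\]
The estimate of $e^{9d}$ follows from $d\le1+\Lambda+(36\Lambda^4/(n\xi^2))^{1/3}$, $e^\Lambda=28/\xi^2$, and $9\cdot36^{1/3}<30$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout, $D\ge4$ is an even integer with $160\,\varepsilon D^2\le\kappa$. Set
\[
 \Delta\coloneqq5\varepsilon,\qquad\eta\coloneqq4D\Delta=20\,\varepsilon D,\qquad\theta\coloneqq\frac{1-\rho}4 ,
\]
so that $\eta D\le\kappa/8$.

\subsection{Rows whose backup is a parity}

The \emph{outcome states} are the numbers $0$ and $\frac12+\frac lD$ for $l=0,\dots,D/2$. The state $0$ is the fail state. Let $u(y)\coloneqq y$ on the outcome states, and let $u$ be zero on all other states. For a complex number $x$, define a vector $p_x$ on the outcome states by
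\begin{align*}
 p_x(0)&\coloneqq\frac{1-\rho}2+\eta\,\frac{x^2+2x}{2D},&
 p_x\bigl(\tfrac12\bigr)&\coloneqq\frac{1-\rho}2-\eta\,\frac{x^2+2x}{2D}-\eta x,\\
 p_x\bigl(\tfrac12+\tfrac lD\bigr)&\coloneqq2\eta\quad(0<l<D/2),&
 p_x(1)&\coloneqq\rho+\eta(x-D+2).
\end{align*}
The entries sum to one and are polynomials in $x$ of degree at most two. For real $x\in[0,D]$,
\[
 p_x(0)\ge\kappa/2,\qquad p_x(\tfrac12)\ge\kappa/2-2\eta D\ge\kappa/4,\qquad p_x(1)\ge\kappa-\eta D\ge\kappa/4 .
\]
In this range, $p_x$ is therefore a probability distribution.

\begin{lemma}[Parity of the backup]\label{lem:parity}
For $j\in\{0,\dots,D\}$, we have $\rob_\rho(p_j,u)=\theta+\Delta\ind{j\text{ odd}}$.
\end{lemma}

\begin{proof}
For $\tau\in[0,\frac12)$, the tail $p_j\{u>\tau\}=1-p_j(0)$ exceeds $\rho$ by
\[
 \frac{1-\rho}2-\eta\,\frac{j^2+2j}{2D}=p_j(\tfrac12)+\eta j>0 .
\]
For $\tau\in[\frac12+\frac lD,\frac12+\frac{l+1}D)$ with $0\le l<D/2$, the tail equals
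\[
 p_j(1)+2\eta(D/2-1-l)=\rho+\eta(j-2l).
\]
Lemma~\ref{lem:backup}(a) gives
\[
 \rob_\rho(p_j,u)=\theta-\eta\,\frac{j^2+2j}{4D}+\frac\eta D\sum_{l=0}^{D/2-1}(j-2l)_+ .
\]
The sum equals $i(i+1)$ for $j=2i$ and $(i+1)^2$ for $j=2i+1$. In both cases it equals $(j^2+2j+\ind{j\text{ odd}})/4$. The quadratic terms cancel, and $\eta/(4D)=\Delta$.
\end{proof}

\subsection{The law of a batch}

For $b\in\{0,1\}$, let $\lambda_b(j)\coloneqq2^{1-D}\binom Dj\ind{j\equiv b\bmod2}$, a distribution on $\{0,\dots,D\}$. Let $\mathsf M_b^{k}\coloneqq\sum_j\lambda_b(j)\,p_j^{\otimes k}$ be the law of $k$ successors from a row of random type.

\begin{lemma}[Batches hide the parity]\label{lem:hide}
If $2k<D$, then $\mathsf M_0^k=\mathsf M_1^k$. If $40000\,k\varepsilon^2D^3\le\kappa$, then $\TV(\mathsf M_0^k,\mathsf M_1^k)\le e^{-D/3}$.
\end{lemma}

\begin{proof}
Let $\Phi(x)\coloneqq p_x^{\otimes k}$, a vector of polynomials of degree at most $2k$. The integral formula for a finite difference of even order $D$ gives
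\begin{equation}\label{eq:difference}
 \mathsf M_0^k-\mathsf M_1^k=2^{1-D}\sum_{j=0}^D(-1)^j\binom Dj\Phi(j)
 =2^{1-D}\int_{[0,1]^D}\Phi^{(D)}(x_1+\dots+x_D)\,dx .
\end{equation}
The derivative vanishes when $2k<D$, which proves the first claim.

For the second, fix $x\in[0,D]$ and a complex $z$ with $|z-x|=D$. Then
\[
 |(z^2+2z)-(x^2+2x)|=|z-x|\,|z+x+2|\le D(3D+2).
\]
The vector $p_z-p_x$ is supported on the states $0$, $\frac12$, and $1$. Its entries there have moduli at most $2\eta D$, $3\eta D$, and $\eta D$, and they sum to zero. The Cauchy--Schwarz inequality gives
\[
 \|p_z\|_1^2\le\sum_y\frac{|p_z(y)|^2}{p_x(y)}
 =1+\sum_y\frac{|p_z(y)-p_x(y)|^2}{p_x(y)}
 \le1+\frac{56\,\eta^2D^2}\kappa .
\]
Hence
\[
 \|\Phi(z)\|_1=\|p_z\|_1^k\le\exp\Bigl(\frac{28\,k\eta^2D^2}\kappa\Bigr)
 =\exp\Bigl(D\cdot\frac{11200\,k\varepsilon^2D^3}\kappa\Bigr)\le e^{D/3}.
\]
Cauchy's integral formula on the circle $|z-x|=D$ now gives $\|\Phi^{(D)}(x)\|_1\le D!\,D^{-D}e^{D/3}\le e^{D/3}$. By~\eqref{eq:difference}, the TV distance is at most $2^{-D}e^{D/3}\le e^{-D/3}$.
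\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
\emph{Step 1. Build the instances.}
The states are the outcome states and $S$ initial states, and $\nu$ is uniform on the latter. There are two actions, \textsf{safe} and \textsf{risky}. Fix $b\in\{0,1\}$, and give each initial state $s$ an independent type $j_s\sim\lambda_b$.

At stage one in an initial state $s$, the action \textsf{safe} pays $\theta+\Delta/2$ and leads to the fail state. The action \textsf{risky} pays zero and has the row $p_{j_s}$. At stage two, both actions in a state $y$ pay $u(y)$. All other rewards are zero, and all other transitions lead to the fail state.

\emph{Step 2. Verify the assumptions.}
Let $\cF_2\coloneqq\{r_2\}$ and $\cF_1\coloneqq\{f^0,f^1\}$. The function $f^b$ vanishes outside the initial states, and on them
\[
 f^b(s,\textsf{safe})\coloneqq\theta+\Delta/2,\qquad f^b(s,\textsf{risky})\coloneqq\theta+b\Delta .
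\]
We have $\cB_20=r_2$. By Lemma~\ref{lem:parity}, $\cB_1r_2=f^b$ for every realization of the types. Thus completeness holds.

Let $\mu_1$ be uniform over the initial states and the actions. Let $\mu_2$ choose a uniform action and an independent state, with mass $1/4$ on each of $0,\frac12,1$ and mass $1/4$ spread uniformly over the other outcome states. Under any policy, each of those other states is reached with probability at most $2\eta\le1/(8D)$. Concentrability therefore holds with $C=8$. The classes, rewards, and data distributions depend on neither $b$ nor the types.

\emph{Step 3. Reduce learning to testing.}
Let $\omega$ be the probability that the returned policy plays \textsf{risky} at stage one, averaged over $\nu$. Its suboptimality is $\omega\Delta/2$ if $b=0$ and $(1-\omega)\Delta/2$ if $b=1$. Since $\Delta=5\varepsilon$, an $\varepsilon$-optimal policy satisfies $\ind{\omega>1/2}=b$. A successful learner thus identifies $b$ with probability at least $2/3$. The laws of its data under $b=0$ and $b=1$, averaged over the types, must then have TV distance at least $1/3$.

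The records of stage two and the successors of \textsf{safe} carry no information about $b$. We may therefore assume that the data are $N$ independent uniform initial states, each with $n$ successors of \textsf{risky}. The sequence of initial states has the same law for both values of $b$. Given this sequence, the successors from distinct states are independent, and a state that occurs $i$ times contributes a sample from $\mathsf M_b^{in}$.

\emph{Step 4. Prove part (i).}
Take $D=4nt$, which satisfies $160\,\varepsilon D^2\le\kappa$ by hypothesis. Suppose that $N\le\frac12S^{t/(t+1)}$. The probability that some state occurs more than $t$ times is at most
\[
 \binom N{t+1}S^{-t}\le2^{-(t+1)}\le\frac14 .
\]
Outside this event, every state contributes $k\le nt<D/2$ successors, and Lemma~\ref{lem:hide} makes the two conditional laws identical. The TV distance is at most $1/4$, which contradicts Step~3.

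\emph{Step 5. Prove part (ii).}
Suppose that $N\le\frac18\min\{\sqrt S,e^{D/3}\}$. Some state is repeated with probability at most $N^2/(2S)\le1/128$. If none is repeated, the conditional laws are $(\mathsf M_b^n)^{\otimes N}$. By Lemma~\ref{lem:hide}, their distance is at most $Ne^{-D/3}\le1/8$. The total is less than $1/3$, which again contradicts Step~3.
\end{proof}

\begin{remark}[The dual class of the hard instances]
At a state of odd type $j$, the unique maximizer in Lemma~\ref{lem:backup}(a) is $\alpha=\frac12+\frac{j+1}{2D}$, which determines the type. A class that contains the optimal dual function of every hard instance therefore has at least $2^S$ members, although two functions describe all the action values.
\end{remark}

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\begin{proof}
The hard instances extend to any $H\ge2$ by adding stages with zero reward that are spent in the fail state. Part (i) follows from Theorem~\ref{thm:lower}(i) with $t=1$ and $S\to\infty$.

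For the lower bound in (ii), fix $c_1>0$ with $160c_1^2\le\kappa$ and $40000c_1^3\le\kappa$. Let $D$ be the largest even integer that is at most $c_1(n\varepsilon^2)^{-1/3}$. Since $n\ge\varepsilon^{-1/2}$, we have $D\le c_1\varepsilon^{-1/2}$, so both inequalities in Theorem~\ref{thm:lower}(ii) hold. If $D\ge4$, letting $S\to\infty$ gives $\log N^*\ge D/3-\log8$. If $D<4$, the claimed lower bound is nonpositive for small enough $c$.

The upper bound in (ii) and part (iii) follow from Theorem~\ref{thm:upper} with $\delta=1/3$, because $\xi=\Theta(\varepsilon)$ and $\Lambda=\Theta(\log(1/\varepsilon))$.
\end{proof}

\end{document}
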